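# Almost global stability of the contact-aided invariant Kalman filter at low attitude gain, with a sharp threshold on the accelerometer tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contact-aided invariant extended Kalman filter is a standard state estimator for legged robots, but its known stability guarantee is local. We prove that its continuous-time version, with its Riccati gain unmodified, recovers the tilt and the body velocity from almost every initial orientation. We assume exact, bias-free measurements, a bounded initial velocity error, and a motion with bounded speed and recurring contacts, which may include flight phases. The gyrometer covariance must be isotropic and sufficiently small, and the eigenvalues of the accelerometer covariance must lie in a fixed interval whose endpoints have ratio less than 2. The initial attitude variance must also be small, though large compared with the gyrometer covariance; it may be arbitrary if all covariances are isotropic. The constant 2 is sharp. Above it there are tunings with arbitrarily small attitude gain for which the filter believes forever that an upright robot is upside down, for an open set of initial estimates.

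## I. Introduction

A legged robot needs to know its tilt, that is, the direction of gravity in its own frame. An inertial measurement unit (IMU) alone cannot separate gravity from linear acceleration. Contacts with the ground remove this ambiguity, and two families of estimators exploit them.

The first family consists of Kalman filters [2], and especially the contact-aided invariant extended Kalman filter (InEKF) of Hartley et al. [3]. This filter handles contacts that appear and disappear, and weighs each sensor by a covariance. A variant uses the contacts as a velocity measurement [5], [6]. Its stability theory, due to Barrau and Bonnabel [4], is local. Convergence from large errors is reported in simulations and experiments [3], [6]. It has been analyzed for a planar vehicle with noise-free odometry [11].

The second family consists of observers designed to admit a global proof. Examples are the velocity-aided observers of Hua et al. [7] and the two-stage estimator of Benallegue et al. [1], [8], in which a linear stage drives a filter on the sphere. Recent designs follow the same cascade principle [9], [10]. The authors of [1] motivate their estimator by noting that the filters in use on legged robots, the InEKF included, have no global or almost global guarantee.

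This leaves the question of whether the InEKF lacks this property or only lacks a proof. To our knowledge, neither almost global convergence nor a persistent false lock had been established for it. We answer the question at low attitude gain, for the continuous-time filter without biases. There are three contributions.

1. We show that the InEKF contains a two-stage observer. On time average, the information that its first stage delivers about gravity lies between the bounds of the inverse accelerometer covariance, whatever the admissible gait and contact covariances.
2. We prove almost global convergence and local exponential stability when those bounds have ratio less than 2. The covariances of the contacts may be anisotropic and time-varying.
3. We show that the conclusion can fail for every ratio larger than 2. It suffices to distrust the vertical accelerometer axis, as one might do to attenuate impacts.

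The decomposition of the covariance is Friedland's [12], and averaging an extended Kalman filter goes back to Ljung [13]. We also use an indefinite quadratic Lyapunov function in the manner of Lewowicz [14], with a weight inspired by Rantzer's density functions [15]. The main new estimate is Lemma 5. It shows that the upside-down region repels even though the Riccati gain reacts to the estimate.

Section II states the problem, Section III extracts the two stages, and Section IV gives the theorems.

## II. Problem statement

### A. Frames and measurements

Let $R\in SO(3)$ be the orientation of the IMU and $v$ its velocity in the world frame. Let $e$ be the upward unit vector, $g_0$ the gravity constant, and $S(a)b=a\times b$. For each foot $i$ in contact, $r_i$ is the vector from the IMU to the fixed contact point. With $y_g$ and $y_a$ the gyrometer and accelerometer signals,
$$\dot R=RS(y_g),\qquad \dot v=Ry_a-g_0e,\qquad \dot r_i=-v .$$
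We stack $z=(v,(r_i))$ and write $\dot z=Az+B(Ry_a-g_0e)$, where $B^Tz=v$. Note that $B^TA=0$. A $3\times3$ matrix acts on a stacked vector block by block, and $S(z)$ is the stack of the matrices $S(v),S(r_i)$.

The encoders provide $y_i=R^Tr_i$. The filter may also use a velocity signal $y_v=R^Tv$, such as the one reconstructed from an anchor point in [1]. We stack these signals into $y$. The goal is to estimate
$$x_1=R^Tv,\qquad x_2=R^Te .$$

### B. The contact-aided invariant filter

The tuning consists of a gyrometer covariance $\sigma_g^2I$ and two body-frame matrices,
$$Q_b=\operatorname{diag}(Q_a,(Q_i)),\qquad W_b=\operatorname{diag}(N_v^{-1},(N_i^{-1})).$$
Here $Q_a$ is the accelerometer covariance, $Q_i$ are the contact covariances, and $N_v,N_i$ are the measurement covariances. The block $N_v^{-1}$ is replaced by zero when $y_v$ is not used. With $\hat W=\hat RW_b\hat R^T$, the filter is
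$$
\begin{aligned}
\begin{bmatrix}\delta_R\\ \delta_z\end{bmatrix}&=P\begin{bmatrix}0\\ \hat W(\hat Ry-\hat z)\end{bmatrix},\\
\dot{\hat R}&=\hat RS(y_g)+S(\delta_R)\hat R,\\
\dot{\hat z}&=A\hat z+B(\hat Ry_a-g_0e)+S(\delta_R)\hat z+\delta_z,\\
\dot P&=\mathcal AP+P\mathcal A^T+\sigma_g^2\hat G\hat G^T+\operatorname{diag}(0,\hat RQ_b\hat R^T)-P\operatorname{diag}(0,\hat W)P,
\end{aligned}\tag{1}
$$
where
$$\mathcal A=\begin{bmatrix}0&0\\-g_0BS(e)&A\end{bmatrix},\qquad \hat G=\begin{bmatrix}I\\ S(\hat z)\end{bmatrix}.$$
At lift-off, the block of the foot is deleted. At touchdown, one appends $\hat r_i=\hat Ry_i$, with an uncorrelated covariance block $\hat RN_i^+\hat R^T$. Signals are taken right-continuous at these events.

This is the filter of [3] with continuous measurement updates and without bias states. We have only eliminated the absolute position, which does not affect the remaining variables. The estimates are $\hat x_1=\hat R^T\hat v$ and $\hat x_2=\hat R^Te$.

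### C. Assumptions

Fix positive constants $\rho,T,T_c,q_-,q_+$.

**(A1) Motion.** The number of feet is bounded and $|z(t)|\le\rho$. Each bounded interval contains finitely many contact events. Each interval of length $T$ contains a subinterval of length $T_c$ throughout which one foot stays in contact, or throughout which $y_v$ is used. The signals $y_g,y_a$ are locally integrable.

**(A2) Covariances.** The matrices $Q_a,Q_i,N_v,N_i,N_i^+$ are measurable in time, independent of the estimate, and have eigenvalues in $[1/\rho,\rho]$. Moreover $q_-I\le Q_a(t)\le q_+I$.

**(A3) Initialization.** The orientation $\hat R(0)$ is arbitrary, and
$$\hat z(0)=\hat R(0)z^0,\qquad P(0)=\operatorname{diag}\big(p_0I,\ \hat R(0)\Sigma^0\hat R(0)^T\big).$$
Here $p_0>0$, the body-frame guess satisfies $|z^0|\le\rho$, and $\Sigma^0$ has eigenvalues in $[1/\rho,\rho]$.

Unless stated otherwise, constants $c,C,\alpha$ and $O(\cdot)$ bounds depend only on $g_0$ and the constants in these assumptions.

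## III. The two stages of the filter

We choose units such that $g_0=1$ and write $\varepsilon=\sigma_g$. When $q_+<2q_-$, we also choose them so that $1<q_-\le q_+<2$.

### A. Error dynamics

Set
$$U=R\hat R^T,\qquad n=Ue,\qquad \Pi=I-nn^T,\qquad \tilde z=z-U\hat z,\qquad \sigma=U\delta_R .$$
Then $|x_2-\hat x_2|=|e-n|$ and $|x_1-\hat x_1|=|B^T\tilde z|$. Let $Q=RQ_bR^T$ and $W=RW_bR^T$, which do not depend on the estimate.

Since $\dot U=-S(\sigma)U$, it is convenient to write $Du=\dot u+S(\sigma)u$ for vectors and $DX=\dot X+S(\sigma)X-XS(\sigma)$ for matrices. In particular $Dn=0$.

View $UPU^T$ as the covariance of a vector $(\eta_R,\eta_z)$. Split $\eta_R$ into a tilt $\vartheta=\eta_R\times n$ and a yaw $\psi=n\cdot\eta_R$. With $D$ as the time derivative, (1) is then the Riccati equation of the linear model
$$\dot\vartheta=-\varepsilon S(n)\omega,\qquad \dot\psi=\varepsilon\, n\cdot\omega,\qquad \dot\eta_z=A\eta_z+B\vartheta+\varepsilon S(z-\tilde z)\omega+\omega_z .$$
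Here $\omega,\omega_z$ are independent white noises with covariances $I,Q$, and $\eta_z$ is observed with weight $W$.

Define $\Theta,L,\Sigma,b,\chi$, with $Ln=0$ and $b\perp n$, by
$$
\begin{gathered}
\operatorname{cov}\vartheta=\Theta,\qquad \operatorname{cov}(\eta_z,\vartheta)=L\Theta,\qquad \operatorname{cov}\eta_z=\Sigma+L\Theta L^T,\\
\operatorname{cov}(\vartheta,\psi)=\Theta b,\qquad \operatorname{cov}(\eta_z,\psi)=L\Theta b+\varepsilon\chi .
\end{gathered}
$$
Put $\Lambda=\varepsilon\Theta^{-1}$. Inverses and inequalities for $\Theta$ and $\Lambda$ are always understood on $n^\perp$. With $\Gamma=S(z-\tilde z)+LS(n)$, substitution in (1) gives
$$
\begin{aligned}
\dot n&=-\Theta L^TW\tilde z, &\sigma&=\dot n\times n+(\varepsilon\chi^TW\tilde z-b\cdot\dot n)\,n,\\
D\Lambda&=\varepsilon(L^TWL-\Lambda^2), & Db&=-\varepsilon(\Lambda b+L^TW\chi),
\end{aligned}\tag{2}
$$
and
$$
\begin{aligned}
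\dot{\tilde z}&=(A-\Sigma W)\tilde z+B(n-e)+L\dot n,\\
D\Sigma&=A\Sigma+\Sigma A^T+Q-\Sigma W\Sigma+\varepsilon^2\Gamma\Gamma^T,\\
DL&=(A-\Sigma W)L+B\Pi+\varepsilon\Gamma S(n)\Lambda,\\
D\chi&=(A-\Sigma W)\chi+\varepsilon\Gamma(n-S(n)b).
\end{aligned}\tag{3}
$$
These equations are exact. The yaw variance does not enter them.

At a contact event, $n,\Lambda,b$ are continuous. The variables $\tilde z,L,\chi$ are multiplied by a matrix $E$ that deletes a block or appends a zero block. The matrix $\Sigma$ becomes $E\Sigma E^T$, with the new block $RN_i^+R^T$ added at touchdown.

### B. The first stage

Define a linear filter that depends only on the true motion:
$$\dot\Sigma_0=A\Sigma_0+\Sigma_0A^T+Q-\Sigma_0W\Sigma_0,\qquad \dot L_0=A_0L_0+B,\qquad A_0=A-\Sigma_0W .$$
It has the same jumps as $\Sigma$ and $L$, and starts from $\Sigma_0(0)=\Sigma(0)=R(0)\Sigma^0R(0)^T$ and $L_0(0)=0$. Its information rate about gravity is $\mathcal I=L_0^TWL_0$.

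**Lemma 1.** *Assume (A1)–(A3).*

1. *We have $cI\le\Sigma_0\le CI$. The transition matrix of $\dot x=A_0x$, with jumps $x\mapsto Ex$, is bounded by $C_0\exp(-\alpha(t-t'))$. In particular $L_0$ is bounded.*
2. *For any fixed $m_-<1/q_+$ and $m_+>1/q_-$, one can write $\mathcal I=M+\dot H$, with $M,H$ symmetric, $m_-I\le M(t)\le m_+I$, and $H$ Lipschitz and uniformly bounded.*
3. *If $RQ_aR^T$ is constant, one can take $M=(RQ_aR^T)^{-1}$.*

The proof is in the appendix. When $q_+<2q_-$, we take $m_-=1/2$ and $3/4\le m_+<1$.

### C. The second stage

For small attitude gain, $\tilde z$ follows $L_0(n-e)$ and $L$ follows $L_0\Pi$. Substitute these in (2), set $\chi=0$, and replace $\mathcal I$ by $M$. In the slow time $\varepsilon t$, denoted by a prime, this gives the *reduced system* for $s=(n,\Lambda,b)$:
$$n'=f:=\Lambda^{-1}\Pi M(e-n),\qquad D\Lambda=\Pi M\Pi-\Lambda^2,\qquad Db=-\Lambda b. \tag{4}$$
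In (4), $D$ is formed with the slow derivative and $\sigma=f\times n-(b\cdot f)n$.

The tilt thus descends the cost $(n-e)^TM(n-e)$ on the sphere. For $M=\operatorname{diag}(m_h,m_h,m_v)$, the point $-e$ is a strict local minimum of this cost when $m_h>2m_v$. This suggests the threshold 2. It does not prove convergence below the threshold, because $M$ varies arbitrarily in time and $\Lambda$ depends on the history of $n$.

## IV. Tilt estimation

### A. Almost global stability

**Theorem 1.** *Assume (A1)–(A3) and $q_+<2q_-$. There is $\delta>0$, depending only on $g_0$ and the constants in the assumptions, such that the following holds whenever*
$$0<p_0\le\delta,\qquad 0<\sigma_g^2\le\delta\,p_0 .$$

1. *The solution of (1) exists for all $t\ge0$.*
2. *For each motion and each $z^0$, there is a closed, nowhere dense set $Z\subset SO(3)$ of measure zero such that $\hat x_1-x_1$ and $\hat x_2-x_2$ converge exponentially to zero for every $\hat R(0)\notin Z$.*
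3. *The error $(n-e,\tilde z)$ is locally exponentially stable at zero.*

The proof is in the appendix. It shows that $Z$ is a proper real-analytic subset. No bound on the angular velocity or the acceleration is needed, and the ratio of the contact covariances is limited only by $\rho$.

### B. Isotropic tunings

If all covariances are isotropic, the filter with $\sigma_g=0$ is an exact cascade, like the estimator of [1]. This removes the condition on $p_0$.

**Theorem 2.** *Assume (A1)–(A3) and $q_+<2q_-$. Suppose that the covariances in (A2), and all $3\times3$ blocks of $\Sigma^0$, are multiples of the identity. For every $p_0>0$ there is $\sigma_*>0$, depending only on $p_0$, $g_0$ and the constants in the assumptions, such that the conclusions of Theorem 1 hold for $0<\sigma_g\le\sigma_*$.*

### C. Sharpness of the threshold

**Theorem 3.** *Assume (A1)–(A3). Let the IMU stay upright, $R(t)e=e$, and let $Q_a=\operatorname{diag}(q_h,q_h,q_v)$ be constant with $q_v>2q_h$. For every $\gamma>0$ there are $\gamma_0,\sigma_*>0$ with the following property. If*
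$$0<\sigma_g\le\sigma_*,\qquad p_0=\sigma_g\sqrt{q_h}/g_0,\qquad |\hat x_2(0)+x_2(0)|+|\tilde z(0)|\le\gamma_0,$$
*then $|\hat x_2(t)+x_2(t)|\le\gamma$ for all $t\ge0$.*

For small $\sigma_g$, these tunings satisfy both smallness conditions of Theorem 1. Hence 2 cannot be replaced there by any larger number, even for a robot standing still. The trapped neighborhood does not shrink as $\sigma_g\to0$. Theorems 2 and 3 are proved in the appendix.

## V. Conclusion

At low attitude gain, the continuous-time contact-aided InEKF has the almost global guarantee that motivated the dedicated observers, throughout the class of gaits (A1). The condition for this is a bound of 2 on the spread of the accelerometer covariance, and the bound is sharp.

We have not computed $\delta$ or $\sigma_*$, so the theorems do not certify a particular numerical tuning. They do not cover large gyrometer covariances, the ratio exactly 2, sampled updates, slipping, or bias states.

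## Appendix: Proofs

### A. Proof of Lemma 1

*Part 1.* The matrix $\Sigma_0$ is the error covariance of the best linear estimate for $\dot z=Az+\omega_z$, observed with weight $W$. We bound its velocity block by exhibiting one estimate.

For $t\ge T$, take the subinterval of $[t-T,t]$ given by (A1). Average the velocity measurement over it. Alternatively, subtract the averages of the foot measurement over its two halves and divide by $T_c/2$. Either operation estimates $v(t)$ with bounded error variance. For $t\le T$, the bound follows from the initial condition.

The trace $a_i$ of the block of foot $i$ then satisfies $\dot a_i\le C\sqrt{a_i}+C-ca_i^2$, and it starts from a bounded value. Hence $\Sigma_0\le CI$.

The inverse $J=\Sigma_0^{-1}$ satisfies $\dot J=-A^TJ-JA-JQJ+W$. Its largest eigenvalue $j$ therefore obeys $\dot j\le Cj+C-cj^2$. A contact event leaves it below $\max(j,C)$. Hence $\Sigma_0\ge cI$.

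For $\dot x=A_0x+Bu$,
$$\tfrac{d}{dt}\,x^TJx=-x^TWx-x^TJQJx+2x^TJBu, \tag{5}$$
and $x^TJx$ does not increase at contact events. Taking $u=0$ proves exponential stability.

*Part 2.* Apply (5) to $x=L_0u$ with $u$ constant. Completing the square bounds its right side by $-u^T\mathcal Iu+|u|^2/q_-$. Thus, over any interval of length $T_1$,
$$\int\mathcal I\le(T_1/q_-+C)I .$$
Since $B^TA=0$,
$$\tfrac d{dt}B^TL_0=I-B^T\Sigma_0WL_0,\qquad \tfrac d{dt}B^T\Sigma_0B=RQ_aR^T-B^T\Sigma_0W\Sigma_0B. \tag{6}$$
Both differentiated quantities are bounded, and they are continuous at contact events. Integrate
$$(L_0-\Sigma_0B/q_+)^TW(L_0-\Sigma_0B/q_+)\ge0$$
and use (6). This gives $\int\mathcal I\ge(T_1/q_+-C)I$. For a large fixed $T_1$, it remains to set
$$M(t)=\frac1{T_1}\int_t^{t+T_1}\mathcal I(u)\,du,\qquad H(t)=-\int_t^{t+T_1}\Big(1-\frac{u-t}{T_1}\Big)\mathcal I(u)\,du .$$

*Part 3.* For the constant matrix $M=(RQ_aR^T)^{-1}$, the difference $L_0-\Sigma_0BM$ solves the homogeneous system of Part 1, so it decays exponentially. By (6), $\mathcal I-M$ equals $-M\frac d{dt}(B^T\Sigma_0B)M$ plus an exponentially decaying term. It therefore has a bounded primitive. ∎

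### B. Entering the slow regime

Define the deviations
$$\tilde\Sigma=\Sigma-\Sigma_0,\qquad \tilde L=L-L_0\Pi,\qquad w=\tilde z-L_0(n-e),\qquad \varphi=(\tilde\Sigma,\tilde L,\chi,w).$$
Let $h=\varepsilon+\|\Theta\|+\varepsilon\|\Lambda\|$. While $\varphi$ and $b$ are bounded, (2) gives $\sigma=O(h)$, and (3) becomes
$$
\begin{aligned}
\dot{\tilde\Sigma}&=A_0\tilde\Sigma+\tilde\Sigma A_0^T-\tilde\Sigma W\tilde\Sigma+O(h), &\dot{\tilde L}&=A_0\tilde L-\tilde\Sigma WL+O(h),\\
\dot\chi&=A_0\chi-\tilde\Sigma W\chi+O(h), &\dot w&=A_0w-\tilde\Sigma W\tilde z+O(h).
\end{aligned}\tag{7}
$$
At events, $\tilde\Sigma$ becomes $E\tilde\Sigma E^T$ and the other deviations are multiplied by $E$. Lemma 1 therefore allows variation of constants across events.

**Lemma 2.** *Let $q_+<2q_-$ and fix $\rho_1$. For small enough $\delta$, suppose that at some time $t_0$*
$$\|\Theta\|,\ \varepsilon\|\Lambda\|,\ |\tilde\Sigma|,\ |\tilde L|,\ |\chi|,\ |b|\le\delta,\qquad |w|\le\rho_1 .$$
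*Then the solution exists for all $t\ge t_0$, with $\Theta,\varphi,b$ bounded. After a delay that is the same for all such solutions,*
$$0.7\le\Lambda\le1,\qquad |b|+|\varphi|\le C\varepsilon .$$

*Proof.* The hypotheses imply $\varepsilon\le\delta$. Consider the maximal interval on which
$$\|\Theta\|,\ \varepsilon\|\Lambda\|\le4\delta,\qquad |\tilde\Sigma|,|\tilde L|,|\chi|,|b|\le\sqrt\delta,\qquad |w|\le C_0\rho_1+1 .$$
There $h=O(\delta)$. Equation (7) gives first $\tilde\Sigma=O(\delta)$, then $\tilde L,\chi=O(\delta)$ and $|w|\le C_0\rho_1+O(\delta)$.

Set $\bar\Lambda=\Lambda-\varepsilon\Pi H\Pi$. Since $D\Pi=0$ and $\Lambda^2-\bar\Lambda^2=O(\delta)$,
$$D\bar\Lambda=\varepsilon\big(\Pi M\Pi-\bar\Lambda^2+O(\delta)\big).$$
Rotation does not change eigenvalues. For a fixed $m_1\in(m_+,1)$ and small $\delta$, the extreme eigenvalues of $\bar\Lambda$ thus satisfy
$$\dot\lambda_{\min}\ge\varepsilon(0.499-\lambda_{\min}^2),\qquad \dot\lambda_{\max}\le\varepsilon(m_1-\lambda_{\max}^2).$$
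Initially $\lambda_{\min}\ge\varepsilon/(2\delta)$, and this bound is preserved. Likewise $\lambda_{\max}\le\max(\lambda_{\max}(t_0),1)$. Hence $\|\Theta\|\le3\delta$ and $\varepsilon\|\Lambda\|\le2\delta$. The same inequalities give $0.7\le\Lambda\le1$ after a delay $C/\varepsilon$.

Finally,
$$\tfrac d{dt}|b|\le-\varepsilon\lambda_{\min}(\Lambda)|b|+C\varepsilon|\chi|$$
gives $b=O(\delta)$. None of the bounds defining the interval is reached, so the interval is infinite.

Once $0.7\le\Lambda\le1$, we have $h=O(\varepsilon)$. A second use of (7), followed by the inequality for $|b|$, gives the last claim. ∎

### C. Averaging

The variables $(s,\varphi)$ range over a real-analytic manifold, defined by $|n|=1$, $\Lambda n=0$, $b\cdot n=0$ and $\tilde Ln=0$, with $\Lambda$ and $\tilde\Sigma$ symmetric. Let $\Phi_k$ be the flow of (2)–(3) from time $k/\varepsilon$ to time $(k+1)/\varepsilon$. Let $\Psi_k$ be the corresponding flow of (4).

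**Lemma 3.** *Fix a compact set of states $s$ with $\Lambda>0$, and a decomposition from Lemma 1 with $m_->0$. There is $\beta>0$ such that, for $s$ in this set, $|\varphi|\le\beta$ and small $\varepsilon$,*
$$\Phi_k(s,\varphi)=(\Psi_k(s),0)+\mathcal R_k(s,\varphi).$$
*These maps are holomorphic and bounded on a complex neighborhood whose radius is independent of $k$ and $\varepsilon$. On that neighborhood $|\mathcal R_k|\le C\varepsilon$. Throughout the time interval, $s(t)$ stays within $C\varepsilon$ of the reduced solution.*

*Proof.* The equations are rational in the state, with bounded measurable coefficients. Reduced solutions keep $\Lambda$ uniformly positive for a unit of slow time. By Gronwall's inequality, those starting in a small complex neighborhood stay in a compact set where $\Lambda$ is invertible.

Consider a real or complex solution of the full system, for as long as $s$ is close to the reduced solution and $\varphi$ is small. Then $h=O(\varepsilon)$. For small $\beta$, the triangular system (7) gives
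$$|\varphi(t)|\le C\beta\exp\big(-\alpha(t-k/\varepsilon)/2\big)+C\varepsilon .$$
Write $\mathfrak f(s,M)$ for the vector field (4), which is affine in $M$. By (2),
$$\dot s=\varepsilon\,\mathfrak f(s,M+\dot H)+O(\varepsilon|\varphi|).$$
The last term has integral $O(\varepsilon)$. So does the term containing $\dot H$, by integration by parts, because $H$ is bounded and $\dot s=O(\varepsilon)$. Gronwall's inequality in slow time bounds the distance to the reduced solution by $C\varepsilon$.

For small $\beta$ and $\varepsilon$, these estimates therefore hold on the whole interval. Holomorphic dependence on initial data completes the proof. ∎

By Cauchy's estimates, the derivatives of $\mathcal R_k$ are also $O(\varepsilon)$.

### D. The reduced system

In this subsection, $\frac12I\le M\le m_+I$ with $m_+<1$, and $0.7\le\Lambda\le1$. The latter range is mapped strictly into itself by (4). Since $\|M-\frac34I\|\le\frac14$, all vectors $u_1,u_2$ satisfy
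$$\big|u_1^TMu_2-\tfrac34u_1\cdot u_2\big|\le\tfrac14|u_1||u_2|. \tag{8}$$
Put $d=n-e$ and $\mu=1-e\cdot n=2\nu^2$, with $\nu\ge0$. Then
$$|d|=2\nu,\qquad d\cdot n=2\nu^2,\qquad |\Pi e|=2\nu\sqrt{1-\nu^2}.$$

**Lemma 4.** *If $\mu\le1.77$, then $\mu'\le-c\mu$.*

*Proof.* Let $u=\Lambda^{-1}\Pi e$, so that $\mu'=u^TMd$ and $|u|\ge|\Pi e|$. From $(\Lambda-0.7)(1-\Lambda)\ge0$ we obtain Kantorovich's inequality,
$$u\cdot\Lambda u\ge\frac{2\sqrt{0.7}}{1.7}\,|u||\Lambda u|\ge0.984\,|u||\Pi e| .$$
Since $u\cdot d=-u\cdot\Lambda u$, inequality (8) gives
$$\mu'\le-\tfrac12\nu|u|\big(2.952\sqrt{1-\nu^2}-1\big).$$
The bracket exceeds $0.001$ when $\nu^2\le0.885$, and in this range $\nu|u|\ge c\mu$. ∎

It remains to study the cap around $-e$. For a variation of a solution, write $\xi=\delta n$ and $\Xi=\Pi(\delta\Lambda)\Pi$.

**Lemma 5.** *There are $C_1,c>0$ such that, along any solution of (4) with $b=0$ and $\mu\ge7/4$, the quadratic form*
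$$V=\nu^{-6}\,\xi^T\Lambda\xi-\tfrac56\operatorname{tr}\Xi^2-C_1|\delta b|^2$$
*satisfies $V'\ge c\,(|\xi|^2+|\Xi|^2+|\delta b|^2)$.*

*Proof.* We have $D\,\delta b=-\Lambda\,\delta b$. The variation $\delta b$ enters the other equations only through a term $O(|\delta b|)$ in $D\Xi$. It suffices to treat $\delta b=0$ and then take $C_1$ large.

*Step 1: the variational equation.* Set
$$F=\Lambda f=-\Pi Md,\qquad m=\Pi Mn,\qquad \lambda=n^TMd,\qquad \tau=\frac{\Pi e}{2\nu}.$$
Thus $|\tau|^2=1-\nu^2\le1/8$. With $b=0$, the operator $D$ is the covariant derivative on the sphere, and
$$\Lambda'=\Pi M\Pi-\Lambda^2-nF^T-Fn^T .$$
Varying (4), and using $(\delta\Lambda)n=-\Lambda\xi$, gives
$$
\begin{aligned}
\Lambda D\xi&=\lambda\xi-\Pi M\xi-\Xi f,\\
D\Xi&=-\Lambda\Xi-\Xi\Lambda+\Lambda\xi f^T+f\xi^T\Lambda-\xi(m+F)^T-(m+F)\xi^T .
\end{aligned}
$$
Put $\kappa=\frac56\nu^6$. Since $(\log\nu^{-6})'=3\tau\cdot f/\nu$,
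$$
\begin{aligned}
\nu^6V'={}&\xi^T(2\lambda I-M-\Lambda^2)\xi+\frac3\nu(\tau\cdot f)\,\xi^T\Lambda\xi-2\xi^T\Xi f\\
&+4\kappa\big[\operatorname{tr}(\Lambda\Xi^2)-\xi^T\Lambda\Xi f+\xi^T\Xi(m+F)\big].
\end{aligned}
$$

*Step 2: splitting by eigenvectors.* Let $u_i$ be orthonormal eigenvectors of $\Lambda$ in $n^\perp$, with eigenvalues $\ell_i$, and set $X_i=\Xi u_i$. Symmetry of $\Xi$ gives
$$\operatorname{tr}(\Lambda\Xi^2)=\tfrac13\sum_iX_i^T(7\ell_iI-4\Lambda)X_i .$$
Hence
$$\nu^6V'\ge(1-m_+)|\xi|^2+\sum_iq_{\ell_i}(\xi_i,X_i),$$
where $q_\ell$ is the quadratic form determined by
$$
\begin{gathered}
q_\ell(1,X)=2\lambda+x\cdot F+y\cdot m-1-\ell^2+\tfrac{4\kappa}3X^T(7\ell I-4\Lambda)X,\\
x=\tfrac{3\ell}{\nu}\Lambda^{-1}\tau-2\Lambda^{-1}X+4\kappa(I-\ell\Lambda^{-1})X,\qquad y=4\kappa X .
\end{gathered}
$$
It is enough to prove $q_\ell(1,X)\ge0$. Indeed, $V'$ is then positive for $\xi\ne0$. It is also positive for $\xi=0$ and $\Xi\ne0$, by Step 1. Compactness of the range of the coefficients gives a uniform constant.

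Treat $\ell\in[0.7,1]$ as a parameter independent of $\Lambda$. The expression is concave in $\ell$, so only $\ell=1$ and $\ell=0.7$ need checking.

*Step 3: eliminating $M$.* Write
$$2\lambda+x\cdot F+y\cdot m=d^TM(\tfrac32n-x)+n^TM(\tfrac12d+y),$$
and set $\bar x=\nu x$, $\bar y=y/\nu$. By (8), this quantity is at least
$$3\nu^2+\tfrac32\tau\cdot\bar x-\tfrac14\sqrt{9\nu^2+4|\bar x|^2}-\tfrac\nu4\sqrt{1-2\tau\cdot\bar y+|\bar y|^2}.$$
For any $K>0$, use
$$\sqrt a\le\frac{3K}2+\frac a{6K}\quad\text{on the first root},\qquad \nu\sqrt a\le\frac{K\nu^2}2+\frac a{2K}\quad\text{on the second}.$$
The lower bound becomes
$$3-\frac{K+K^{-1}}2-\Big(3-\frac3{8K}-\frac K8\Big)|\tau|^2+\frac32\tau\cdot\bar x+\frac{\tau\cdot\bar y}{4K}-\frac{|\bar x|^2}{6K}-\frac{|\bar y|^2}{8K}.$$
For $\ell=1$, take $K=1$. The constant term of $q_\ell$ then vanishes. For $\ell=0.7$, take $K=2$. The constant term is then $0.26$, which is at least $2.08|\tau|^2$.

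*Step 4: scalar forms.* Let $r=\frac35\nu^{-4}\in[0.6,0.8]$. The last term of $q_\ell$ equals $\frac r6\bar y^T(7\ell I-4\Lambda)\bar y$. In an eigendirection $j$, with $a=1/\ell_j\in[1,10/7]$,
$$\bar x_j=3\ell a\,\tau_j-G\bar y_j,\qquad G=ra+\nu^2(\ell a-1).$$
Therefore $q_\ell(1,X)$ is bounded below by a sum over $j$ of forms $c_{11}\tau_j^2+c_{12}\tau_j\bar y_j+c_{22}\bar y_j^2$. For $\ell=1$,
$$c_{11}=-2.5+4.5a-1.5a^2,\quad c_{12}=\tfrac14+(a-1.5)G,\quad c_{22}=\tfrac r6\big(7-\tfrac4a\big)-\tfrac{G^2}6-\tfrac18 .$$
For $\ell=0.7$,
$$c_{11}=-0.4825+3.15a-0.3675a^2,\quad c_{12}=\tfrac18+(0.35a-1.5)G,\quad c_{22}=\tfrac r6\big(4.9-\tfrac4a\big)-\tfrac{G^2}{12}-\tfrac1{16}.$$
Treat $r$ as independent of $\nu$. For fixed $\tau_j,\bar y_j,\nu$, each form is concave in $a$ and concave in $r$, because $\bar x_j$ is affine in each of them and $-1/a$ is concave. It suffices to check the corners. The following bounds hold for all $\nu^2\in[7/8,1]$.

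| $\ell$ | $a$ | $r$ | $c_{11}\ge$ | $\lvert c_{12}\rvert\le$ | $c_{22}\ge$ |
|---|---|---|---|---|---|
| 1 | 1 | 0.6 | 0.5 | 0.05 | 0.11 |
| 1 | 1 | 0.8 | 0.5 | 0.15 | 0.16 |
| 1 | 10/7 | 0.6 | 0.86 | 0.17 | 0.019 |
| 1 | 10/7 | 0.8 | 0.86 | 0.15 | 0.023 |
| 0.7 | 1 | 0.6 | 2.3 | 0.27 | 0.018 |
| 0.7 | 1 | 0.8 | 2.3 | 0.50 | 0.033 |
| 0.7 | 10/7 | 0.6 | 3.2 | 0.74 | 0.086 |
| 0.7 | 10/7 | 0.8 | 3.2 | 1.02 | 0.108 |

Every row satisfies $c_{12}^2<4c_{11}c_{22}$. ∎

### E. Proof of Theorem 1

The hypotheses of Lemma 2 hold at $t_0=0$, with $\rho_1=2\rho$, for every $\hat R(0)$. This proves global existence. It also gives an integer $k_0$ such that the conclusions of Lemma 2 hold from time $(k_0-1)/\varepsilon$ on.

A subscript $k$ denotes the value at time $k/\varepsilon$. Define the closed set
$$Z=\{\hat R(0):\ \mu_k\ge1.76\ \text{ for all }k\ge k_0\}.$$

*Step 1: convergence outside $Z$.* The set $\{n=e,\ w=0\}$ is invariant for the full system, and $\{n=e\}$ is invariant for the reduced one. The $n$- and $w$-components of $\mathcal R_k$ vanish there. By Lemma 3, they are bounded by $C\varepsilon(|n-e|+|w|)$.

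If $k\ge k_0$ and $\mu_k\le1.77$, Lemma 4 now gives $\mu_{k+1}\le1.77$ and
$$|n_{k+1}-e|+|w_{k+1}|\le(1-c)\big(|n_k-e|+|w_k|\big).$$
Between these times, and before $k_0/\varepsilon$, the pair $(n-e,\tilde z)$ solves a homogeneous linear equation with bounded coefficients, by (2)–(3). This proves exponential convergence outside $Z$. It also proves local exponential stability, with a prefactor that may depend on $\varepsilon$.

*Step 2: a family of maps on the cap.* On $\mathbb S^2\setminus\{e\}$, use stereographic coordinates for $n$. Express $\Lambda,b,\tilde L$ in the associated orthonormal frame. Then $Y=(\Lambda,b,\varphi)$ lies in a Euclidean space. Let
$$\mathcal Y=\{0.7\le\Lambda\le1,\ |b|\le\beta,\ |\varphi|\le\beta\},\qquad \mathcal K=\{\mu\ge1.76,\ Y\in\mathcal Y\}.$$
For $\theta\in[0,1]$, let $\Psi_k^\theta$ be the reduced flow with $M$ replaced by $\theta M+\frac34(1-\theta)I$. In these coordinates, set
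$$\Phi_k^\theta=(\Psi_k^\theta,0)+\theta\mathcal R_k .$$
Images of $\mathcal K$ stay uniformly away from $n=e$, since $|f|\le C|n-e|$.

Call a sequence *trapped* if it is an orbit of $(\Phi_k^\theta)_{k\ge k_0}$ that stays in $\mathcal K$. Fix $\beta$ small and then take $\varepsilon$ small. The maps send $Y$ into the interior of $\mathcal Y$ with a uniform margin. By Lemma 4, points with $\mu$ close to $1.76$ leave $\mathcal K$ in one step. A trapped sequence with $Y_{k_0}$ in the interior of $\mathcal Y$ therefore stays at a positive distance from $\partial\mathcal K$, and this distance depends only on $Y_{k_0}$.

For a tangent vector, put
$$v_+=\nu^{-3}\Lambda^{1/2}\xi,\qquad v_-=\big(\sqrt{5/6}\;\Xi,\ \sqrt{C_1}\,\delta b,\ \delta\varphi\big).$$
Let $\bar v$ be its image under the derivative of $\Phi_k^\theta$ at a point of a trapped sequence. Then
$$|\bar v_+|^2-|\bar v_-|^2\ge|v_+|^2-|v_-|^2+c|v|^2. \tag{9}$$
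To see this, first replace $b$ by zero and drop $\mathcal R_k$. The reduced orbit ends with $\mu\ge1.76-O(\beta+\varepsilon)$. By Lemma 4, it stays in $\{\mu\ge7/4\}$ throughout. Integrating Lemma 5, and noting that $\delta\varphi$ is sent to zero, gives (9). Restoring $b$ and $\mathcal R_k$ changes the quadratic forms by $O(\beta+\varepsilon)|v|^2$.

*Step 3: the linearized boundary problem.* Taking $v_-=0$ in (9) shows that the $2\times2$ block $v_+\mapsto\bar v_+$ is invertible. We may thus write
$$(v_+,\bar v_-)=T_k(\bar v_+,v_-).$$
Rearranging (9), and using $|\bar v|\le C|v|$, gives $\|T_k\|\le\varrho$ for a uniform $\varrho\in[\frac12,1)$.

The stereographic frame turns at rate at most $|\nabla\log\mu|\le1/\sqrt7$ per unit length on the cap. Thus $\delta Y=0$ implies $\operatorname{tr}\Xi^2\le\frac27(0.3)^2|\xi|^2$. Prescribing $\delta Y_{k_0}$ therefore amounts to a condition
$$v_{-,k_0}=T_*v_{+,k_0}+\text{data},\qquad \|T_*\|\le\tfrac12 .$$

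The linearized orbit equations, with bounded forcing and this boundary condition, take the form $v=\mathcal Tv+\text{data}$. The operator $\mathcal T$ has norm at most $\varrho$ on $\ell^2$ and couples only neighboring indices. Hence its $j$th power has norm at most $(2j+1)\varrho^j$ on $\ell^\infty$. The Neumann series shows that the linearized problem is uniformly invertible on $\ell^\infty$.

*Step 4: uniqueness of trapped sequences.* Fix $Y_{k_0}$ in the interior of $\mathcal Y$. The maps have uniformly bounded derivatives in the state and in $\theta$. By Steps 2 and 3, the implicit function theorem on $\ell^\infty$ continues any trapped sequence uniquely over a $\theta$-interval of fixed length. It can thus be continued over all of $[0,1]$, and distinct sequences cannot merge.

For $\theta=0$, we have $\mu'\le-\frac34\mu(2-\mu)$. The only trapped sequence then has $n\equiv-e$. Hence there is at most one for $\theta=1$.

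By Lemma 3, the orbit equation is analytic on $\ell^\infty$. If the trapped sequence exists for one value of $Y_{k_0}$, the analytic implicit function theorem gives it for all nearby values, with $n_{k_0}=\mathfrak h(Y_{k_0})$ for an analytic function $\mathfrak h$.

*Step 5: the size of $Z$.* The state at time $k_0/\varepsilon$ depends analytically on $\hat R(0)$. By Step 4, near each of its points, $Z$ is the zero set of the analytic function $n_{k_0}-\mathfrak h(Y_{k_0})$.

Equations (2)–(3) depend on $\hat R(0)$ only through $n(0)$. The map $n(0)\mapsto n_{k_0}$ is homotopic to the identity of $\mathbb S^2$, so it is onto. In particular it takes the value $e$, and $Z\ne SO(3)$. A proper closed analytic subset of a connected manifold is nowhere dense and has measure zero. ∎

### F. Proof of Theorem 2

Use $\Theta$ instead of $\Lambda$ as a variable, so that
$$D\Theta=\varepsilon^2\Pi-\Theta L^TWL\Theta .$$
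Equations (2)–(3) are then regular at $\varepsilon=0$.

Under the isotropy hypothesis, the blocks of $\Sigma_0$ and $L_0$ are multiples of $I$. They commute with rotations, and $\mathcal I=\iota(t)I$. For $\varepsilon=0$, substitution shows that the solution satisfies
$$\tilde\Sigma=\tilde L=\chi=b=0,\qquad \dot w=A_0w,\qquad \Theta=\Big(p_0^{-1}+\int_0^t\iota\Big)^{-1}\Pi .$$
Take $\rho_1=2C_0\rho+1$, and let $\delta$ be small enough for Lemma 2 and Appendix E. By Lemma 1, there is a uniform time $t_0$ at which $\|\Theta\|\le\delta/2$.

On $[0,t_0]$, this solution is uniformly bounded and $\Theta$ is uniformly positive. The jumps do not increase differences between solutions. By Gronwall's inequality, for small $\varepsilon$ the actual solution satisfies the hypotheses of Lemma 2 at $t_0$, for every $\hat R(0)$. Steps 1–5 of Appendix E then apply unchanged. ∎

### G. Proof of Theorem 3

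Since $Re=e$, the matrix $RQ_aR^T=Q_a$ is constant. By Lemma 1, we may take
$$M=\operatorname{diag}(m_h,m_h,m_v),\qquad m_h=1/q_h,\qquad m_v=1/q_v .$$
The reduced system is autonomous and has the equilibrium $s_*=(-e,\sqrt{m_h}\,\Pi,0)$. Its linearization there is
$$\xi'=\frac{2m_v-m_h}{\sqrt{m_h}}\,\xi,\qquad \Xi'=-2\sqrt{m_h}\,\Xi,\qquad \delta b'=-\sqrt{m_h}\,\delta b .$$
All rates are negative because $q_v>2q_h$. Hence $\Psi_k$ maps each sufficiently small closed ball around $s_*$ into a strictly smaller ball. Choose such a ball whose reduced orbits satisfy $|n+e|\le\gamma/2$.

By Lemma 3, for small $\varepsilon$ the product of this ball with $\{|\varphi|\le\beta\}$ is invariant under every $\Phi_k$. Moreover, $|n+e|\le\gamma$ holds at all intermediate times.

The chosen $p_0$ gives $\Lambda(0)=\sqrt{m_h}\,\Pi$, while $b(0)=0$ and $\varphi(0)=(0,0,0,\tilde z(0))$. The initial state therefore lies in this product if $\gamma_0$ is small, independently of $\varepsilon$. Since $|\hat x_2+x_2|=|n+e|$, the theorem follows. ∎
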